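\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\im}{\operatorname{Im}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\begin{center}
\textbf{A PERIODIC TEST FOR THE MINIMAX STATE ESTIMATION ERROR\\ OF DESCRIPTOR SYSTEMS WITH FINITELY MANY MODES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.} We study minimax estimation of the whole state of a linear descriptor difference equation whose rectangular coefficients switch, in a known order, among finitely many modes. All equations and measurements are disturbed, and the disturbances lie in an ellipsoid. We assume that the error, for a fixed lag, is finite at the first two steps. Let $\rho$ be the supremum of the growth rates of noise-free solutions that are invisible in the output and periodic up to a multiplier. We prove that the worst-case error is bounded if and only if $\rho<1$, and that for $\rho\ge1$ it equals $\rho^Ne^{o(N)}$ after $N$ steps. The proof rests on a Berger--Wang formula for partially defined linear maps. In contrast with products of matrices, the factor $e^{o(N)}$ need not be polynomial. For algebraic coefficients and state dimension $n\ge3$ it is at most $\exp(KN\ln_{n-1}N/\ln_{n-2}N)$, where $\ln_k$ is the $k$-fold logarithm. In each such dimension it is at least $\exp(cN/\ln_{n-2}N)$ for some ordinary system with scalar output.

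\section*{Introduction.}
Let vectors $x_k\in\R^n$ obey the descriptor equation
\begin{equation}\label{sys}
F_{a_k}x_{k+1}-C_{a_k}x_k=f_k,\quad k=\overline{0,N+d-1},\qquad F_*x_0=f_{-1},
\end{equation}
and let them be measured through
\begin{equation}\label{obs}
y_k=H_{a_k}x_k+g_k,\quad k=\overline{0,N+d-1}.
\end{equation}
The matrices are real and have $n$ columns and any number of rows. We want to estimate $x_N$. The fixed integer $d\ge0$ is the lag, which a non-causal system may need. Assume that

\noindent\textbf{H1}\quad\emph{the modes $a$ are the edges of a finite directed graph containing a cycle, and the switching signal $w=a_0a_1\dots$ is any path, known to the observer;}

\noindent\textbf{H2}\quad\emph{the disturbances are unknown and satisfy} $\sum|f_k|^2+\sum|g_k|^2\le1$.\footnote{Mode-dependent positive definite weights, or matrices $B_a$ of full row rank in front of $f_k$, change the error $\sigma_N$ below by a bounded factor only.}

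\noindent A graph with one vertex gives arbitrary switching. Norms are Euclidean. Put
\[
J_w(x)=|F_*x_0|^2+\sum_{k=0}^{N+d-1}\bigl(|F_{a_k}x_{k+1}-C_{a_k}x_k|^2+|H_{a_k}x_k|^2\bigr).
\]
The a-posteriori set consists of the trajectories compatible with the data. It is a translate of $\{J_w\le\alpha\}$ for some $\alpha\le1$, and $\alpha=1$ for zero data \cite{Z06,Z10}. The largest minimax a-posteriori error of $(\ell,x_N)$, over unit vectors $\ell$, data and signals, is therefore the following number.

\begin{dfn}
The \emph{worst-case minimax error} is
\[
\sigma_N=\max_{|w|=N+d}\ \sup\{|x_N|:J_w(x)\le1\}.
\]
\end{dfn}

Our last assumption is plainly necessary for the error to be bounded:

\noindent\textbf{H3}\quad\emph{$\sigma_0$ and $\sigma_1$ are finite.}

\noindent By \cite[Lemma 1]{Z06} this is a finite list of rank conditions.

Two special cases are worth noting. If $F_a=F_*=I$ and $d=0$, then $\sigma_N^2$ is the largest norm of the covariance of the Kalman predictor. The recursive filter of \cite[Theorem 2]{Z06} and \cite{ITC} measures the new state in each step. Appending its measurement rows to $F_a$ and $F_*$, and zero rows to $C_a$, puts it in our form with $d=0$. Its rank condition then gives \textbf{H3}, and $\sigma_N^2$ is the largest value of $\|P_{N|N}\|$.

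\begin{dfn}
A sequence $x$ is a \emph{hidden solution} along $w$ if $F_{a_k}x_{k+1}=C_{a_k}x_k$ and $H_{a_k}x_k=0$ at every step of $w$. A number $\lambda\in\mathbb C\setminus\{0\}$ is a \emph{multiplier} of a closed path of length $p\ge1$ if there is a nonzero complex hidden solution along it with $x_p=\lambda x_0$. We put
\[
\rho=\sup|\lambda|^{1/p},\qquad
\beta_N=\max_{|w|=N+d}\ \sup\{|x_N|:x\text{ is hidden along }w,\ |x_0|\le1\},
\]
where the first supremum is over all closed paths and their multipliers, and $\sup\varnothing=0$.
\end{dfn}

The multipliers of a closed path are the nonzero points where a block cyclic pencil loses column rank. For a single mode, $\rho<1$ is the Hautus detectability test.

The papers \cite{Z06,Z10} say when the error is finite on a given horizon and how to compute it. They leave open whether it stays bounded as the horizon grows. The infinite horizon problem is solved in \cite{ZP} for constant coefficients in continuous time. For ordinary time-varying systems, boundedness follows from uniform detectability \cite{AM}, and under switching detectability is characterized by an infinite hierarchy of matrix inequalities \cite{LK}. Periodic signals are used in \cite{JKH} to decide observability and detectability when the state matrix is fixed and only measurement losses vary. Observability along all switching signals is decidable \cite{Gu,BE}.

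For a finite set of matrices, the Berger--Wang formula \cite{BW} says that periodic products determine the maximal growth rate. It extends to switching on a graph \cite{Ko}, and stability of switched singular systems of index one reduces to such matrix products \cite{ALTT}. These results do not cover hidden solutions. A hidden solution has to pass linear tests, so whether a mode can be applied depends on the state, and hence on the arbitrarily distant past. We show that periodic signals still determine the rate. We also show that the correction to it can be far larger than the polynomial one that holds for matrices (see \cite{Be,Mo}). To our knowledge both facts are new even for $F_a=I$.

\section*{Growth of the minimax error.}
We write $\ln_k$ and $\exp_k$ for the $k$-fold iterates of $\ln$ and $\exp$. Positive constants $c,K$ may depend on the system and the lag, but not on $N$, the signal or the data.

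\begin{thm}\label{t1}
Under \textbf{H1}--\textbf{H3} we have $\rho<\infty$ and
\begin{equation}\label{bw}
\rho=\lim_{N\to\infty}\beta_N^{1/N}=\inf_{N\ge1}\beta_N^{1/N}.
\end{equation}
\begin{itemize}
\item[(a)] If $\rho<1$, then the minimax a-posteriori error of every functional $\sum_{k=0}^N(\ell_k,x_k)$ is at most $K(\sum|\ell_k|^2)^{1/2}$. In particular $\sigma_N\le K$.
\item[(b)] If $\rho\ge1$, then $c\max(\sqrt N,\rho^N)\le\sigma_N\le\rho^Ne^{o(N)}$.
\end{itemize}
Thus $\sigma_N$ is bounded if and only if $\rho<1$.
\end{thm}

The number $\rho$ does not depend on $d$. Once the lag makes the error finite, a longer lag changes neither its boundedness nor its exponential rate.

\begin{cor}\label{c1}
Suppose that \textbf{H1}--\textbf{H3} hold and the entries of the matrices are algebraic. Then $\rho$ can be computed to any prescribed accuracy. In particular, one algorithm decides boundedness of $\sigma_N$ for all such systems with $\rho\ne1$.
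\end{cor}

The next two theorems describe the subexponential factor.

\begin{thm}\label{t2}
Suppose that \textbf{H1}--\textbf{H3} hold, $n\ge3$ and $\rho>0$. Then for all large $N$
\[
\beta_N\le\rho^N\exp\Bigl(KN\,\frac{\ln_{n-1}N}{\ln_{n-2}N}\Bigr).
\]
If moreover $\rho\ge1$ and the entries of the matrices are algebraic, then $\sigma_N$ obeys a bound of the same form.
\end{thm}

\begin{thm}\label{t3}
For every $n\ge3$ there is a system with $F_a=F_*=I$, $d=0$, scalar output, algebraic entries and arbitrary switching among $6n-15$ modes, such that $\rho=1$ and, for all large $N$,
\[
\sigma_N\ge\exp\Bigl(\frac{cN}{\ln_{n-2}N}\Bigr).
\]
\end{thm}

So the number $n-2$ of logarithms is exact in every dimension $n\ge3$. The two exponents differ by a factor of order $\ln_{n-1}N$, which we do not remove.

\section*{Example.}
For $n=3$, Theorem~\ref{t3} is realized by the three modes
\[
C_e=\begin{pmatrix}1&0&0\\0&1&0\\e/2&0&1/2\end{pmatrix},\ H_e=0\quad(e=0,1),\qquad
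C_2=\begin{pmatrix}2&0&0\\2&2&0\\-2&-2&0\end{pmatrix},\ H_2=(0\ \ 0\ \ 1).
\]
Start from $x_0=(1,0,0)$. Apply mode $2$ and then the binary digits of $1$, mode $2$ and then the digits of $2$, and so on, lowest digit first. The output stays zero. Each use of mode $2$ doubles the first coordinate, and its $i$-th use is followed by only about $\log_2i$ digits. A periodic signal cannot keep up with this counter, and $\rho=1$. Hence
\[
\exp(cN/\ln N)\le\sigma_N\le\exp(KN\ln\ln N/\ln N)\quad\text{for large }N.
\]

Finiteness of the set of modes cannot be replaced by compactness. Let $n=2$, $F=F_*=I$, let $C$ be twice a rotation through an irrational multiple of $\pi$, and let $H$ range over all unit rows. No real unit row annihilates an eigenvector of a power of $C$, so $\rho=0$. Yet the choice $H_k\perp C^kx_0$ gives $\sigma_N\ge2^N$.

Nor can the whole state be replaced by one functional. Take $F=F_*=I$, $H=0$ and the two modes $(u,v)\mapsto(2u,0)$ and $(u,v)\mapsto(0,u)$. The error in $v$ is bounded along each periodic signal, but its worst case at time $N$ is at least $2^{N-1}$.

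\section*{Proofs.}
\begin{proof}[Proof of Theorem~\ref{t1}]
The main step is a statement about partially defined maps. Let every edge $a$ of a finite directed graph carry a linear map $A_a\colon\D_a\to\R^n$, where $\D_a\subset\R^n$ is a subspace. For a path $w$ let $A_w$ be the composition of its maps in order of time. Let $\D_w$ be the subspace on which $A_w$ is defined, and $\gamma(w)$ the norm of $A_w$ on $\D_w$.

\begin{lem}\label{l1}
Let $r>0$. Suppose that $|\lambda|\le r^{|w|}$ whenever $w$ is a nonempty closed path and $A_wx=\lambda x$ for a nonzero $x$ in the complexification of $\D_w$. Put $\nu=\max(n-2,0)$. Then there is $K$ such that for every integer $L\ge2$ there is an integer $M$, with $L\le M\le\exp_\nu(KL)$, for which
\[
\gamma(w)\le r^M\exp(KM\ln L/L)\quad\text{for all paths $w$ of length }M.
\]
\end{lem}

\emph{Reduction to partial maps.} Let $v=a_0\dots a_d$ be a path. A hidden solution along $v$ with $x_0=0$ has $J_v=0$, so $x_1=0$ because $\sigma_1<\infty$. Hence $x_0\mapsto x_1$ is a well defined linear map $A_v$ on the space of initial values of hidden solutions along $v$.

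Form a new graph on the same vertices. It has one edge for each such $v$, with the endpoints of $a_0$ and the map $A_v$. A hidden solution along a path of length $M+d$ gives a trajectory $x_0,\dots,x_M$ of these maps along a path of length $M$. Conversely, a trajectory of these maps is a hidden solution along the path of first letters. So every nonzero eigenvalue in Lemma~\ref{l1} is a multiplier of a closed path of the same length. Also $\beta_1<\infty$, and $\beta_{N+M}\le\beta_N\beta_M$ by definition.

\emph{Lower bounds.} Take a multiplier $\lambda$ of a closed path of length $p$ and put $r=|\lambda|^{1/p}$. Extend its solution to all integers by $x_{k+p}=\lambda x_k$. The sequence $r^{-k}|x_k|$ is periodic. Shift time so that it is maximal at $k=N$. Then
\[
x_N\ne0,\qquad|x_k|\le r^{k-N}|x_N|\quad\text{for all }k.
\]
The inequalities $|x_N|^2\le\beta_N^2|x_0|^2$ (for hidden $x$) and $|x_N|^2\le\sigma_N^2J_w(x)$ extend to complex sequences, by adding real and imaginary parts. Here $J_w(x)=|F_*x_0|^2$. Letting $r\to\rho$ we get
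\[
\beta_N\ge\rho^N,\qquad\sigma_N\ge\rho^N/(1+\|F_*\|).
\]
In particular $\rho\le\beta_1<\infty$.

The sequence $\tilde x_k=\min(k/N,1)x_k$ has $\tilde x_0=0$ and zero output. Its residual in \eqref{sys} is $N^{-1}F_{a_k}x_{k+1}$ for $0\le k<N$, and zero afterwards. Hence
\[
J_w(\tilde x)\le N^{-1}\max_a\|F_a\|^2\max(1,r^{-2N})\,|x_N|^2.
\]
If $\rho\ge1$, letting $r\to\rho$ gives $\sigma_N\ge c\sqrt N$.

\emph{Formula \eqref{bw}.} For any $r>0$ with $r\ge\rho$, Lemma~\ref{l1} gives
\begin{equation}\label{win}
\beta_M\le r^M\exp(KM\ln L/L).
\end{equation}
Letting $L\to\infty$ yields $\inf\beta_N^{1/N}\le r$. Together with submultiplicativity and $\beta_N\ge\rho^N$, this proves \eqref{bw}.

\emph{Upper bounds.} For a path $u$ of length $M+d$, let $T_ux$ be the vector of all residuals $F_{a_k}x_{k+1}-C_{a_k}x_k$ and $H_{a_k}x_k$ along $u$. There are finitely many such $u$, so there is a least $\Gamma_M$ with
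\[
\operatorname{dist}(x,\ker T_u)\le\Gamma_M|T_ux|\quad\text{for all }u,x.
\]
Let $J_w(x)\le1$ and $i+M\le N$. Let $\eta_i\le1$ be the norm of the residuals in steps $i,\dots,i+M+d-1$. Comparing $x$ with the nearest hidden solution on this window gives
\begin{equation}\label{rec}
|x_{i+M}|\le\beta_M|x_i|+(1+\beta_M)\Gamma_M\eta_i.
\end{equation}
The case $M=1$ and the bound $|x_0|\le\sigma_0$ show that $|x_i|\le e^{K(i+1)}$ for $i\le N$.

If $\rho<1$, use \eqref{bw} to fix $M$ with $\beta_M<1$. Since $\sum\eta_i^2\le M+d$, Minkowski's inequality applied to \eqref{rec} gives
\[
(1-\beta_M)\Bigl(\sum_{k=0}^N|x_k|^2\Bigr)^{1/2}\le Me^{KM}+2\Gamma_M\sqrt{M+d}.
\]
The minimax error of a functional is at most its supremum on $\{J_w\le1\}$, so (a) follows.

If $\rho\ge1$, take $r=\rho$ in \eqref{win}. Since $\beta_M\ge1$, inequality \eqref{rec} implies $|x_{i+M}|\le\beta_M(|x_i|+2\Gamma_M)$. Iterating from an index below $M$, we obtain
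\begin{equation}\label{fin}
\sigma_N\le\rho^N\exp(KN\ln L/L)\,\bigl(e^{KM}+2N\Gamma_M\bigr).
\end{equation}
Letting first $N\to\infty$ and then $L\to\infty$ proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c1}]
The number $\beta_N$ and the largest modulus of a multiplier of a given closed path are defined by first-order formulas over the reals with algebraic coefficients. They can therefore be computed. Closed paths give lower bounds converging to $\rho$, and by \eqref{bw} the numbers $\beta_N^{1/N}$ are upper bounds converging to $\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Apply Lemma~\ref{l1} with $r=\rho$ and $L=\lfloor K^{-1}\ln_{n-2}\sqrt N\rfloor$. For large $N$ we get
\[
M\le\sqrt N,\qquad\ln L/L=O(\ln_{n-1}N/\ln_{n-2}N).
\]
By \eqref{win} and submultiplicativity, $\beta_N\le\rho^N(\beta_1/\rho)^M\exp(KN\ln L/L)$. This is the first claim.

The second claim follows from \eqref{fin} once we know that $\Gamma_M\le e^{O(M)}$. The matrix $T_u$ has $O(M)$ rows and columns. Each row has at most $2n$ nonzero entries, all from a fixed finite subset of a number field. By Hadamard's inequality, every minor and each of its conjugates has modulus at most $e^{O(M)}$.

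Let $Q$ be a positive integer that turns all entries into algebraic integers. A nonzero minor of order $j$, multiplied by $Q^j$, has field norm of modulus at least $1$. So its modulus is at least $e^{-O(M)}$. Cramer's rule for a maximal nonsingular submatrix now gives $\xi$ with $T_u\xi=T_ux$ and $|\xi|\le e^{O(M)}|T_ux|$. Since $x-\xi\in\ker T_u$, we are done.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
We use nested counters, a device familiar from complexity theory \cite{St}. Let $k=n-2$ and $x=(t,u_1,\dots,u_k,Z)$. Introduce the labels $0$ and $j',j''$ for $2\le j\le k$. Give each label $p$ a real algebraic number $\theta_p$, so that these numbers and $1$ are linearly independent over $\mathbb Q$.\footnote{For $k=1$ there is only one label and one may take $\theta_0=0$. This gives the system in the Example.}

Each mode has a source label $p$ and a target label $q$. It reads $z=Z-\theta_pt$, computes new values (marked $+$) by the table below, and sets $Z^+=z^++\theta_qt^+$. Coordinates that are not mentioned stay unchanged, and $e\in\{0,1\}$.
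\[
\begin{array}{l|l|c|l}
\text{mode}&p\to q&\text{output}&\text{action}\\\hline
\mathsf D_e&0\to0&0&z^+=(z+et)/2\\
\mathsf G&0\to0&z&t^+=2t,\quad u_1^+=2(u_1+t),\quad z^+=-u_1^+\\
\mathsf E_j&0\to j'&z&z^+=u_j,\quad u_1^+=t\\
\mathsf S_j&j'\to j'&0&z^+=z/2,\quad u_1^+=u_1/4\\
\mathsf O_j&j'\to j''&0&z^+=(z-u_1)/2,\quad u_j^+=3t/2\\
\mathsf R_{j,e}&j''\to j''&0&z^+=(z-eu_1)/2,\quad u_j^+=(u_j+et)/2\\
\mathsf X_j&j''\to0&z&z^+=u_1^+=0,\quad u_i^+=t\ \ (2\le i<j)
\end{array}
\]
These are $3+6(k-1)=6n-15$ linear modes. They may be applied in any order: the labels only enter their matrices. We call $\mathsf G,\mathsf E_j,\mathsf X_j$ \emph{tests}, since a hidden solution must have $z=0$ when one of them is applied.

A \emph{$j$-routine} is a word $\mathsf E_j\mathsf S_j^h\mathsf O_j\mathsf R_{j,e_1}\dots\mathsf R_{j,e_m}\mathsf X_j$ with $h,m\ge0$. Its \emph{value} is the odd number $v=1+\sum_{i=1}^me_i2^i$. Suppose it starts with $t\ne0$ and $z=0$. After $\mathsf E_j\mathsf S_j^h$, the ratio $z/u_1$ equals $2^h$ times the initial ratio $u_j/t$. The following modes subtract the binary digits of $v$ from it. Therefore
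\begin{equation}\label{rout}
\begin{gathered}
\text{the last test is passed if and only if initially }u_j/t=v/2^h,\\
\text{and the routine ends with }u_j/t=(v+2)/2^{m+1}.
\end{gathered}
\end{equation}

\emph{Proof that $\rho=1$.} The mode $\mathsf D_0$ has multiplier $1$. Consider a multiplier $\lambda$ of any word, with its solution extended to all integers. Either $t=0$ at all times or $t\ne0$ at all times.

Suppose $t=0$, so that $z=Z$. After $\mathsf G$ we have $u_1=\xi$ and $z=-\xi$ for some $\xi$. Until the next test, $u_1$ remains a positive multiple of $\xi$ and $z$ remains a negative multiple of $\xi$. That test forces $\xi=0$. So $\mathsf G$ is only applied when $u_1=0$. By the table, no step then increases the largest modulus of a coordinate, and $|\lambda|\le1$.

Suppose $t\ne0$. Then $\lambda=1$ unless the period contains $\mathsf G$. Assume that it does. We derive a contradiction in three steps.

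First, each ratio $u_j/t$ is periodic, and every mode acts on it by a rational affine map with slope in $[0,1]$. For $j\ge2$ the mode $\mathsf G$ has slope $1/2$. For $j=1$, if the period contains none of $\mathsf E_i,\mathsf S_i,\mathsf X_i$, it adds a positive integer to $u_1/t$, which is impossible. So the period contains one of these modes, and for every $j$ the slope over a period is less than $1$. Hence all ratios $u_j/t$ are rational at all times.

Second, consider two consecutive tests with $m$ modes between them. The first test sets $z^+/t^+$ to a rational number. Each intermediate mode adds a rational number to $z/t$ and halves the result. At the $i$-th junction, $i=0,\dots,m$, a mode with target $q_i$ is followed by a mode with source $p_i$, and this adds $\theta_{q_i}-\theta_{p_i}$ to $z/t$. The second test thus implies
\[
\sum_{i=0}^m2^{i-m}(\theta_{q_i}-\theta_{p_i})\in\mathbb Q.
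\]
The coefficient of each $\theta_p$ must vanish. A nonempty sum of distinct powers of $2$ with signs $\pm1$ is never zero, so $q_i=p_i$ for all $i$. Hence the signal consists of the modes $\mathsf D_e,\mathsf G$ and of complete routines. By the first step, at least one routine occurs.

Third, let $j$ be the largest index of a routine that occurs. Between consecutive $j$-routines, the ratio $u_j/t$ changes only by halving. Values are odd, so by \eqref{rout} each $j$-routine has value $2$ greater than the previous one. This contradicts periodicity of the signal. Thus $\rho=1$.

\emph{A growing hidden solution.} Start with $t=1$, $u_1=z=0$ and $u_2=\dots=u_k=1$. Fix $m\ge2$. We define words $W_j$ containing $\mathsf G$ exactly $n_j$ times.

Let $n_1=2^m-1$. The word $W_1$ consists, for $i=1,\dots,n_1$, of $\mathsf G$ followed by the $m$ modes $\mathsf D_e$ that spell the binary digits of $i$, lowest first. The $i$-th $\mathsf G$ sets $z=-it$, and the digits return $z$ to $0$.

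For $j\ge2$, the word $W_j$ consists, for $i=1,\dots,2^{n_{j-1}-1}$, of $W_{j-1}$ followed by a $j$-routine of value $2i-1$. This routine has $n_{j-1}-1$ modes $\mathsf R_{j,e}$. It has $h=n_{j-1}$ if $i=1$, and $h=2n_{j-1}$ otherwise. The word $W_{j-1}$ divides $u_j/t$ by $2^{n_{j-1}}$, so by \eqref{rout} each routine passes its tests. Its last mode restores the initial conditions needed by $W_{j-1}$. Hence the solution is hidden along $W_k$, and
\[
n_j=2^{n_{j-1}-1}n_{j-1}\ge2^{n_{j-1}}.
\]

Each $j$-routine has length at most $3n_{j-1}+2\le5n_{j-1}$, and it follows its own complete copy of $W_{j-1}$. So a prefix of $W_k$ containing $\mathsf G$ exactly $l$ times has length at most $(m+1)l+5(k-1)l\le(m+5k)l$. For large $N$ choose $m=O(\ln_kN)$ with $n_k\ge N$. After the first $N$ steps of $W_k$ we have $t\ge2^{N/(m+5k)}$, while $J_w(x)=|x_0|^2$ is a constant. This proves the theorem.
\end{proof}

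\begin{proof}[Proof of Lemma~\ref{l1}]
Dividing all maps by $r$, we may assume $r=1$. Put $\im w=A_w\D_w$, and call $\delta(w)=n-\dim\im w$ the \emph{defect} of $w$. We have $\gamma(uv)\le\gamma(u)\gamma(v)$ and $\im(uv)\subset\im v$. A partial linear map cannot increase dimension, so a subpath of $w$ has defect at most $\delta(w)$. If $\delta(w)=n$, then $\gamma(w)=0$.

We first note that repetition of a subpath of full defect produces ordinary matrices. Rank and pigeonhole arguments of this kind are used for observability in \cite{Gu,BE}.

Fix a nonempty path $p$ and let $U=\im p$. Consider the nonempty closed paths $v$ at the terminal vertex of $p$ for which $U\subset\D_v$ and $A_vU\subset U$. The restrictions $A_v|_U$, extended by zero on $U^\perp$, form a semigroup $\Sg_p$ of $n\times n$ matrices. By hypothesis, all its elements have spectral radius at most $1$.

Suppose that $w=uv_1\dots v_mu'$, that each of $u,v_1,\dots,v_m$ ends with $p$, and that $\delta(w)=\delta(p)$. Then $\delta(pv_i)=\delta(p)$ and $\im(pv_i)\subset U$. Hence $A_{v_i}(U\cap\D_{v_i})=U$, which forces $U\subset\D_{v_i}$. So $v_i$ defines an element $P_i\in\Sg_p$. Since $\im u\subset U$,
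\begin{equation}\label{ret}
\|P_i\|\le\gamma(v_i),\qquad\gamma(w)\le\gamma(u)\,\|P_m\cdots P_1\|\,\gamma(u').
\end{equation}

We need two known facts about matrices. The first is the classical polynomial bound. The second is a case of Bochi's inequality \cite[Theorem A]{Bo}.

\begin{lem}\label{l2}
Let $\Sg$ be a semigroup of real $n\times n$ matrices with spectral radii at most $1$. Let $P_i\in\Sg$ satisfy $\|P_i\|\le\Lambda$, where $\Lambda\ge1$. Then
\begin{itemize}
\item[(i)] $\|P_m\cdots P_1\|\le K_\Sg(m\Lambda)^{n-1}$ for $m\ge1$, where $K_\Sg$ depends only on $\Sg$;
\item[(ii)] $\|P_n\cdots P_1\|\le e^{K_0}\Lambda^{n-1}$, where $K_0\ge1$ depends only on $n$.
\end{itemize}
\end{lem}

The next two lemmas give an induction on the defect.

\begin{lem}\label{l3}
There is $K_1$ such that $\gamma(w)\le(|w|+2)^{K_1}$ whenever $\delta(w)\le1$.
\end{lem}

\begin{lem}\label{l4}
There is $K_2\ge1$ with the following property. Let $\varepsilon L\ge K_0$. Suppose that $\ln\gamma(w)\le\varepsilon L$ for all paths of length $L$ and defect less than $\delta$. Then there is an integer $L'$, with $L\le L'\le e^{K_2L}$, such that $\ln\gamma(w)\le2\varepsilon L'$ for all paths of length $L'$ and defect at most $\delta$.
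\end{lem}

Put $L_1=L$ and $\varepsilon=2(K_0+K_1)\ln L/L$. Then $\varepsilon L\ge K_0$. By Lemma~\ref{l3}, $\ln\gamma(w)\le\varepsilon L$ for all paths of length $L$ and defect at most $1$. Apply Lemma~\ref{l4} successively for $\delta=2,\dots,n-1$, doubling $\varepsilon$ each time. After these $\nu$ steps we have a length $M=L_{\nu+1}$ such that $\ln\gamma(w)\le2^\nu\varepsilon M$ for all paths of length $M$.

Finally, $L_{i+1}\le e^{K_2L_i}$ implies $2K_2L_{i+1}\le e^{2K_2L_i}$. Hence $M\le\exp_\nu(2K_2L)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l2}]
(i) Over $\mathbb C$, bring $\Sg$ to block triangular form with irreducible diagonal blocks. Blocks of size one have modulus at most $1$. By Burnside's theorem, the semigroup in a larger block contains a basis $Q_1,Q_2,\dots$ of the full matrix algebra. Every $P$ in that semigroup has $|\operatorname{tr}PQ_j|\le n$ for all $j$, so the semigroup is bounded.

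Split each $P_i$ into its block diagonal and strictly triangular parts, and expand the product. A nonzero term has at most $n-1$ strictly triangular factors, each of norm $O(\Lambda)$. They are separated by bounded products of diagonal parts. There are at most $nm^{n-1}$ such terms.

(ii) We recall Bochi's argument. By (i), the supremum of $2^{-m}|Px|$, over all products $P$ of $m\ge0$ factors from $\{P_1,\dots,P_n\}$, is a norm in $x$. In this norm each $P_i$ has norm at most $2$. By John's theorem there is a Euclidean norm in which each $P_i$ has norm at most $2\sqrt n$.

Choose a basis that is orthonormal for the original norm and orthogonal for the new one. Let $\tau_\alpha$ be the new lengths of its vectors. The $(\alpha,\alpha')$ entry of each $P_i$ has modulus at most $\min(\Lambda,2\sqrt n\,\tau_{\alpha'}/\tau_\alpha)$.

An entry of $P_n\cdots P_1$ is a sum of $n^{n-1}$ terms, each indexed by a sequence of $n+1$ indices. Two of these indices coincide, and between them the weights $\tau$ cancel. So each term has modulus at most $(2\sqrt n)^n\Lambda^{n-1}$.
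\end{proof}

\begin{proof}[Proof of Lemma~\ref{l3}]
We use induction on the number of distinct edges in $w$, starting from the empty path. Let $p$ be an edge of $w$ of largest defect. If $\delta(p)=0$, all maps along $w$ are bijections of $\R^n$. So in either case $\delta(p)=\delta(w)$.

Write $w=(u_0p)(u_1p)\dots(u_mp)u_{m+1}$, where the $u_i$ do not contain $p$. By induction, all $\gamma(u_i)$ are bounded by a fixed power of $|w|+2$. By \eqref{ret} and Lemma~\ref{l2}(i) for $\Sg_p$, so is $\gamma(w)$. The graph has finitely many edges, so only finitely many semigroups and induction steps are involved.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l4}]
Let $s$ be the number of edges, and choose $\kappa\ge1$ with $\gamma(a)\le e^\kappa$ for all edges $a$. Put
\[
b=n^2+n+1,\qquad\omega=1-1/b.
\]
Consider paths of defect at most $\delta$ that are cut into consecutive \emph{blocks} of length $L$. Call a block a \emph{marker} if its defect equals $\delta$. Let $\mu(w)\le s^L$ be the number of distinct markers among the blocks of $w$. We claim that if $w$ has at most $b^j$ blocks, then
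\begin{equation}\label{pot}
\ln\gamma(w)\le\bigl(\varepsilon+\kappa\,\mu(w)\,\omega^j\bigr)b^jL.
\end{equation}
For $j=0$ this follows from the hypothesis if $w$ is a block but not a marker, and from $\gamma(w)\le e^{\kappa L}$ if it is a marker. It is trivial for the empty path.

Let $j\ge1$. Cut $w$ into $b$ consecutive parts $w_0,\dots,w_{b-1}$, each with at most $b^{j-1}$ blocks. Empty parts are allowed.

\emph{Case 1: no marker occurs in all parts.} Then
\[
\sum_i\mu(w_i)\le(b-1)\mu(w)=b\,\omega\,\mu(w).
\]
Adding the bounds \eqref{pot} for the parts gives \eqref{pot} for $w$.

\emph{Case 2: some marker $p$ occurs in all parts.} Then $\delta(w)=\delta(p)$. Choose one block equal to $p$ in each of the $n+1$ parts numbered $0,\,n+1,\,2(n+1),\dots,n(n+1)=b-1$. Cutting $w$ after these blocks gives $w=uv_1\dots v_nu'$ as in \eqref{ret}. Put
\[
Y=\bigl(\varepsilon+\kappa\,\mu(w)\,\omega^{j-1}\bigr)b^{j-1}L.
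\]
By induction, every subpath of a part that consists of whole blocks has $\ln\gamma\le Y$. The paths $u$ and $u'$ each lie in one part, and each $v_i$ meets at most $n+2$ parts. Apply \eqref{ret} and Lemma~\ref{l2}(ii) with $\Lambda=e^{(n+2)Y}$:
\[
\ln\gamma(w)\le2Y+K_0+(n-1)(n+2)Y=(b-1)Y+K_0.
\]
Since $K_0\le\varepsilon L\le\varepsilon b^{j-1}L$ and $b-1=b\omega$, this gives \eqref{pot}.

Now take $j=\lceil b\ln(\kappa s^LL)\rceil$ and $L'=b^jL$. Then $\kappa s^L\omega^j\le1/L\le\varepsilon$, so \eqref{pot} gives $\ln\gamma(w)\le2\varepsilon L'$. Also $L'\le e^{K_2L}$, with $K_2$ depending only on $n$, $s$ and $\kappa$.
\end{proof}

\end{document}
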